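\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\od}[2]{\frac{\mathrm{d}#1}{\mathrm{d}#2}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tl}{\hat t}
\newcommand{\ind}{\mathbf 1}

\title{Population activity brackets the output of dynamic synapses\\
when the firing hazard increases with age}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field equations for synaptic short-term plasticity compute the postsynaptic
input from the presynaptic population activity. They are derived for Poisson
neurons. For refractory neurons the same activity can produce different inputs,
and we ask how different. We consider Tsodyks--Markram synapses that start at rest
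and a homogeneous population whose hazard, at each moment, is a non-decreasing
function of the time since the last spike. The stimulus may vary arbitrarily in
time. For an infinite population with purely depressing synapses of release
probability $U_0$, we prove that Poisson firing and cyclic firing are the two
extreme cases. The time-integrated input lies between $1$ and $U_0/(1-e^{-U_0})$
times the first-order mean-field prediction for the same activity. Both constants
are sharp, and no theory driven by the activity alone can halve the worst-case
relative error. Purely facilitating synapses obey sharp bounds of the opposite
sign. With both mechanisms, and a facilitation increment of at most $U_0$, the
ratio for an infinite population lies between $1/4$ and $1.71$ for all time
constants; these two numbers are not claimed to be optimal. Finally, the bounds for
purely depressing synapses hold with high probability along single realizations of
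recurrent networks of $N$ such neurons, for any feedback. The additional error in
the depression variable is $N^{-1/2}$ times a squared logarithm.
\end{abstract}

\section{Introduction}

A population model replaces the spike trains of many neurons by their average, the
population activity $A(t)$. With static synapses of equal weight this loses
nothing, because a postsynaptic neuron responds in the same way whichever neuron
has fired. Short-term plasticity (STP) breaks this symmetry. The effect of a spike
now depends on the history of its sender, which $A(t)$ does not record.

The usual remedy is to assume Poisson firing, so that each spike comes from a
uniformly chosen neuron. This assumption underlies the first-order mean-field
equations (1st-order MF) of \citet{TPM98} and their second-order, finite-size
extension by \citet{SGS18}; see also \citet{PSS22}. \citet{SGS18} point out that
regular firing biases the choice of the sender. They nevertheless obtain good
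results for a recurrent network of refractory generalized integrate-and-fire (GIF)
neurons, observe that the second order brings no clear gain there, and leave the
range of validity open. In another experiment they fix $A(t)$ and distribute its
spikes at random among the neurons. This suggests the question studied here.
\emph{If $A(t)$ is fixed and the neuron model is varied, what is the range of
possible postsynaptic inputs?}

Earlier work on non-Poisson input starts from a given neuron model. For stationary
renewal input there are formulas in terms of the interspike-interval distribution
\citep{RAM06,MHV12,BR18}. In that setting, the sign of the mean-field error for
depressing synapses follows from classical comparisons between renewal and Poisson
processes \citep{BP75}. Time-dependent states of infinite networks are described by
equations for the joint distribution of neuronal and synaptic variables
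\citep{Sch22,FS22}, for which \citet{CLS26} recently proved a local stability
criterion in the integrate-and-fire case. \citet{GKS21} showed numerically that the
Poisson equations can fail qualitatively in heterogeneous populations. To our
knowledge, no error bound for these equations has been given that is uniform over
refractory neuron models and time-dependent stimuli, or that covers the feedback of
a finite network.

Here we prove such bounds for synapses that start at rest. The structural
assumption is that a neuron which has been silent for longer is at least as likely
to fire. The GIF network simulated by \citet{SGS18} has this property. In
Sec.~\ref{sec:macro} we treat infinite populations. We find the exact envelope of
the time-integrated input for purely depressing and for purely facilitating
synapses. We also bound the error for synapses with both mechanisms, provided that
the facilitation increment does not exceed the baseline release probability. In
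Sec.~\ref{sec:meso} we show that the envelope for depressing synapses persists in
finite recurrent networks, up to an error that vanishes with the network size.
Section~\ref{sec:disc} discusses the limitations. All proofs are in the Appendix.

\section{Infinite population of refractory neurons}
\label{sec:macro}

\subsection{Microscopic model}

Neuron $j$ emits the spike train $s_j(t)$. The release probability $u_j$ and the
available resources $x_j$ of its synapses obey the Tsodyks--Markram model in the
form used by \citet{SGS18},
\begin{equation}\label{eq:micro}
\od{u_j}{t}=\frac{U_0-u_j}{\tau_F}+U(1-u_j)s_j,\qquad
\od{x_j}{t}=\frac{1-x_j}{\tau_D}-u_jx_js_j ,
\end{equation}
with $0<U_0\le1$ and $0\le U\le1$. Factors of a spike train are evaluated just
before the spike. Throughout the paper, synapses start at rest: $u_j(0)=U_0$ and
$x_j(0)=1$. We denote the population averages of $s_j$, $u_j$, $x_j$ and
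$u_jx_js_j$ by $A$, $u$, $x$ and $y$. The last of these is the total postsynaptic
input, and its integral is
\[
Y(t)=\int_0^ty(t')\,dt' .
\]
The 1st-order MF is
\begin{equation}\label{eq:mf}
\od{\bar u}{t}=\frac{U_0-\bar u}{\tau_F}+U(1-\bar u)A,\qquad
\od{\bar x}{t}=\frac{1-\bar x}{\tau_D}-\bar u\bar xA,\qquad
\bar Y(t)=\int_0^t\bar u\bar xA\,dt' .
\end{equation}
It also starts at rest, and it is always driven by the activity $A$ of the true
population.

A synapse is \emph{purely depressing} if $U=0$. It is \emph{purely facilitating}
if $U>0$ and $x_j$ and $\bar x$ are held at $1$. Both cases reduce to the equations
\begin{equation}\label{eq:z}
\od{z_j}{t}=\frac{1-z_j}{\tau}-pz_js_j,\qquad
\od{\bar z}{t}=\frac{1-\bar z}{\tau}-p\bar zA,\qquad z_j(0)=\bar z(0)=1,
\end{equation}
where $0<p\le1$. For a purely depressing synapse, $x_j=z_j$ with
$(p,\tau)=(U_0,\tau_D)$. For every synapse with $U>0$, we have $1-u_j=(1-U_0)z_j$
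with $(p,\tau)=(U,\tau_F)$. We write $z$ for the population average of $z_j$ and
put $q=1-p$.

In an \emph{infinite population}, a neuron whose last spike was at $\tl$ fires with
a deterministic hazard $\lambda(t|\tl)$, and population averages are expectations
$\av{\cdot}$ for one such neuron. We assume that $\lambda$ is measurable and is
bounded when $t$ ranges over a bounded interval. The initial distribution of
$\tl\le0$ is arbitrary. The dependence on $t$ may come from an external stimulus or
from the self-consistent input of an infinite recurrent network. We call the
population \emph{age-ordered} if
\begin{equation}\label{eq:order}
\lambda(t|\tl)\ge\lambda(t|\tl')\qquad\text{whenever }\tl\le\tl'\le t .
\end{equation}
Examples are Poisson neurons with or without dead time, and the GIF neurons of
Sec.~\ref{sec:gif}.

\subsection{Envelope of the synaptic variables}

Let $n_j(s,t)$ be the number of spikes of neuron $j$ in $(s,t]$, and let
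$M(s,t)=\int_s^tA\,dt'$ be its population average. Define the probability measure
\[
\pi_t(ds)=e^{-t/\tau}\delta_0(ds)+\tau^{-1}e^{-(t-s)/\tau}\,ds\qquad\text{on }[0,t].
\]
With the convention $0^0=1$, the solutions of Eq.~\eqref{eq:z} are
\begin{equation}\label{eq:window}
z_j(t)=\int q^{n_j(s,t)}\,\pi_t(ds),\qquad
\bar z(t)=\int e^{-pM(s,t)}\,\pi_t(ds).
\end{equation}
Let $\ell$ be the convex function that equals $q^n$ at the integers $n\ge0$ and is
linear between them. We set
\begin{equation}\label{eq:zstar}
z^*(t)=\int\ell\bigl(M(s,t)\bigr)\,\pi_t(ds),\qquad c(p)=\frac{p}{1-e^{-p}} .
\end{equation}
Like $\bar z$, the function $z^*$ depends only on $A$. It describes \emph{cyclic
firing}, in which the neurons take turns, so that their counts in any window differ
by at most one.

\begin{theorem}\label{thm:env}
In an infinite age-ordered population, for all $0<p\le1$ and $0\le s\le t$,
\begin{equation}\label{eq:pgf}
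\ell\bigl(M(s,t)\bigr)\le\av{q^{n_j(s,t)}}\le e^{-pM(s,t)} .
\end{equation}
Hence $z^*\le z\le\bar z$ at all times. The width of this envelope satisfies
\begin{equation}\label{eq:width}
1-z^*\le c(p)(1-\bar z),\qquad \bar z-z^*\le\tfrac12\,p\,e^{p-1}.
\end{equation}
The envelope is exact for every locally bounded $A\ge0$. Among age-ordered
populations with this activity, one has $z=\bar z$, and there is a sequence along
which $z(t)\to z^*(t)$ for all $t$.
\end{theorem}

The left inequality in Eq.~\eqref{eq:pgf} is Jensen's inequality. It expresses the
familiar optimality of regular splitting \citep{Haj85}, and the constant $1/c(p)$
is known from concave coverage problems \citep{BFF21}. The substance of the theorem
is the right inequality: no stimulus can make the counts of an age-ordered neuron
more dispersed than Poisson counts, as measured by the generating function. One
cannot simply argue that older neurons have more resources. The variable $z_j$
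depends on the whole spike history and is not ordered by age.

\subsection{Bounds on the total postsynaptic input}

\begin{theorem}\label{thm:pure}
In an infinite age-ordered population the following holds for all $t\ge0$.
\begin{enumerate}
\item[(a)] For purely depressing synapses,
\[
\bar Y(t)\le Y(t)\le\frac{U_0}{1-e^{-U_0}}\,\bar Y(t).
\]
\item[(b)] For purely facilitating synapses,
\[
\frac{U_0}{1-(1-U_0)/c(U)}\,\bar Y(t)\le Y(t)\le\bar Y(t).
\]
The factor on the left is at least $2/3$ if $U\le U_0$.
\end{enumerate}
All four constants are best possible for every choice of the synaptic parameters.
\end{theorem}

Thus refractoriness increases the integrated input at depressing synapses and
decreases it at facilitating ones, for any time course of the activity. The largest
relative error is approached by a brief volley in which every neuron fires exactly
once. The Poisson theory misreads such a volley as one in which some neurons fire
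repeatedly and others stay silent.

For depressing synapses with $U_0=0.1$, the true input exceeds the prediction by at
most $5.1\%$, and Eq.~\eqref{eq:width} gives $0\le\bar x-x<0.021$ at all times. The
second-order theory cannot reduce this error, because for $U=0$ and $N=\infty$ it
gives the same $x$ as the first-order theory. In fact, no other theory can do much
better.

\begin{corollary}
Consider purely depressing synapses and put $c=c(U_0)$. Let $\hat Y(t)$ be any
prediction computed from $A$ and the synaptic parameters. The supremum of
$|\hat Y(t)-Y(t)|/Y(t)$, over infinite age-ordered populations and times with
$Y(t)>0$, is at least $(c-1)/(c+1)$. This value is attained by
$\hat Y=2c\bar Y/(c+1)$. For the 1st-order MF the supremum is $(c-1)/c$, which is
less than twice the optimum.
\end{corollary}

When depression and facilitation act together, the two biases compete, and $u_j$
and $x_j$ are also correlated with each other. The relative error is still bounded
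by absolute constants.

\begin{theorem}\label{thm:full}
Let $0<U\le U_0\le1$ and let $\tau_D,\tau_F>0$ be arbitrary. In an infinite
age-ordered population,
\[
\tfrac14\,\bar Y(t)\le Y(t)\le1.71\,\bar Y(t)\qquad\text{for all }t\ge0 .
\]
The constant $1/4$ cannot be replaced by one above $2/3$, and $1.71$ cannot be
replaced by one below $e/(e-1)=1.58\ldots$
\end{theorem}

The condition $U\le U_0$ includes the common choice $U=U_0$. Some such condition is
needed for the lower bound, since the volley gives $Y/\bar Y\to0$ as $U_0\to0$ at
fixed $U$.

\section{Finite recurrent network}
\label{sec:meso}

In a finite network the common input is random and depends on earlier spikes. A
single spike can trigger a population spike and thereby raise the future firing
rate of its own sender. The proof of Theorem~\ref{thm:env} compares expected future
counts and does not apply to this situation.

\subsection{Microscopic model}
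\label{sec:gif}

Consider $N\ge2$ neurons with predictable conditional intensities $\lambda_j(t)$.
These may depend on the entire past of the network, on other populations and on
external noise. Spikes are assumed not to coincide or accumulate. Population
averages now mean $N^{-1}\sum_j$. In particular, $A$ is a sum of delta pulses at
the pooled spike times $t_1<t_2<\cdots$, and each pulse multiplies $\bar z$ by
$1-p/N$.

We arrange the neurons in a queue, in some fixed initial order, and move a neuron
to the back whenever it fires. The network is \emph{age-ordered} if
$\lambda_i(t)\ge\lambda_j(t)$ whenever $i$ is ahead of $j$ just before time $t$.

This holds for the fully connected GIF network of \citet{SGS18}. There the hazard
is zero during a refractory period, in which the potential is clamped at $V_r$.
Afterwards it is an increasing function of the potential, which obeys
$\tau_m\dot V_j=-V_j+h(t)$ with a drive $h$ common to all neurons. Suppose that
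$h\ge V_r$ and that all neurons start in the same state, with potential at least
$V_r$. Then no potential falls below $V_r$. A neuron that leaves the clamp
therefore has a potential no higher than those ahead of it, and the difference of
two free potentials keeps its sign. The condition $h\ge V_r$ is met in their
simulation, which has $V_r=0$, an external drive of $4$\,mV and excitatory
coupling.

\subsection{Mesoscopic bounds}

\begin{theorem}\label{thm:finite}
Let $0<p\le1$, and compute $\bar z$ and $z^*$ from the realized activity $A$.
\begin{enumerate}
\item[(a)] For every realization, $z\ge z^*$ and Eq.~\eqref{eq:width} holds.
Cyclic firing gives $z=z^*$.
\item[(b)] Let the network be age-ordered, let $K\in\mathbb N$ and $0<\delta<1$,
and put
\[
L=\log\frac{4(N+K)}{\delta},\qquad \varepsilon=\frac{3(1+L)^2}{\sqrt N}.
\]
With probability at least $1-\delta$, we have $z(t)\le\bar z(t)+\varepsilon$ for
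all $t\le t_K$.
\end{enumerate}
In particular, for purely depressing synapses in an age-ordered network, with
probability at least $1-\delta$,
\[
\bar Y(t)-\varepsilon\,(1+t/\tau_D)\le Y(t)\le\frac{U_0}{1-e^{-U_0}}\,\bar Y(t)
\qquad\text{for all }t\le t_K .
\]
\end{theorem}

The error $\varepsilon$ involves no coupling strength, maximal rate or Lipschitz
constant. It tends to zero even if the number $K$ of observed spikes grows like any
fixed power of $N$. No stability of the collective dynamics is required, so the
theorem also applies during noise-induced population spikes and switches between Up
and Down states.

The proof rests on a thought experiment. Force the first $l$ neurons of the queue
to fire, and record by how much the total resources then exceed their mean-field
value. Under age ordering, these $N+1$ excesses obey a maximum principle up to
martingale noise. A positive excess also shrinks by the factor $q$ on each passage
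through the queue, which prevents the noise from accumulating.

\section{Discussion}
\label{sec:disc}

For infinite age-ordered populations with a single STP mechanism, we have
determined the range of integrated inputs that is compatible with a given
population activity. The Poisson mean-field equation forms one edge of this range.
For depressing synapses the relative width is about $U_0/2$ at small $U_0$, however
regular or synchronous the firing is. This offers an explanation for the success of
the 1st-order MF in the GIF simulation of \citet{SGS18}, where $U_0=0.1$, to the
extent that its brief facilitation ($\tau_F=10$\,ms) and its finite size can be
neglected. A substantially smaller worst-case error requires information about the
neurons beyond $A$.

Age ordering cannot simply be dropped. If a fraction $\phi$ of the neurons carries
all the activity, then $Y(t)\le\phi(1+t/\tau_D)$ at depressing synapses, while
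$\bar Y$ does not depend on $\phi$. This agrees with the failures found by
\citet{GKS21} for heterogeneous firing rates. Neuronal adaptation and
neuron-specific input also destroy the ordering in general and are not covered.

Our results have further limitations. They bound the synaptic variables and the
integrated input, but not the instantaneous value of $y$. They compare two synaptic
models driven by the same activity, so they do not bound the change in activity
that results from feeding the mean-field input back into the network. Near a
bifurcation that change may be large. The error in Theorem~\ref{thm:finite}(b) is
informative only for very large $N$. Finally, for synapses with both mechanisms we
have obtained neither the optimal constants nor a finite-size version of
Theorem~\ref{thm:full}. We conjecture that the optimal constants are the volley
values $2/3$ and $e/(e-1)$.

\appendix

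\section{Proof of Theorem~\ref{thm:env}}
\label{app:env}

Let $m(s,t|\tl)$ be the expected number of spikes in $(s,t]$ of a neuron whose last
spike up to time $s$ was at $\tl\le s$. The first lemma uses the standard coupling
by thinning \citep[cf.][]{Lin86}.

\begin{lemma}\label{lem:fresh}
Under Eq.~\eqref{eq:order}, $m(s,t|s)\le m(s,t|\tl)$ for all $\tl\le s$. In
particular, $m(s,t|s)\le M(s,t)$.
\end{lemma}

\begin{proof}
Start two neurons at time $s$, with last spikes at $s$ and $\tl$. Drive them by the
same unit-rate Poisson process of points $(t',\omega)$ in
$(s,\infty)\times(0,\infty)$: a neuron fires at $t'$ if its hazard exceeds
$\omega$. Whenever the neuron with the more recent spike fires, the other fires
too, and from then on they coincide. Until this happens they fire alternately,
beginning with the second neuron. So the count of the second neuron is never the
smaller one. Averaging over $\tl$ gives the last claim.
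\end{proof}

\begin{lemma}\label{lem:ell}
For all $M\ge0$,
\[
1-\ell(M)\le c(p)\bigl(1-e^{-pM}\bigr),\qquad
e^{-pM}-\ell(M)\le\tfrac12pe^{p-1},\qquad
\Bigl(\frac1p-\frac12\Bigr)\bigl(1-\ell(M)\bigr)\le\int_0^M\ell .
\]
\end{lemma}

\begin{proof}
In each inequality, the right side minus the left side is concave between
consecutive integers. It therefore suffices to take an integer $M=n$. The first
inequality then reads $\sum_{i<n}q^i\le\sum_{i<n}e^{-pi}$. For the second,
\[
e^{-pn}-q^n\le ne^{-p(n-1)}(e^{-p}-q)\le\frac{e^{p}}{ep}\cdot\frac{p^2}{2}.
\]
The third is an equality, since $\int_0^n\ell=\frac{1+q}{2}\sum_{i<n}q^i$.
\end{proof}

\paragraph{The inequalities.}
The left inequality in Eq.~\eqref{eq:pgf} is Jensen's inequality for $\ell$. For
the right one, fix $s<t$ and mark every spike independently with probability $p$.
Let $\sigma$ be the time of the first marked spike after $s$. For $r\in[s,t]$
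define
\begin{gather*}
\zeta(r)=\Pr(\sigma>r)=\av{q^{n_j(s,r)}},\qquad H(r)=p\,m(r,t|r),\\
B(r)=\av{\ind_{\{\sigma>r\}}\cdot\#\{\text{marked spikes in }(r,t]\}} .
\end{gather*}
Since the hazard is bounded, $\zeta$ is positive and Lipschitz. The Markov property
at time $r$ and Lemma~\ref{lem:fresh} give $B\ge\zeta H$. The strong Markov
property at $\sigma$ gives $B(r)=-\int_r^t(1+H)\zeta'\,dr'$. As $\zeta'\le0$, we
obtain, almost everywhere,
\[
\Bigl(\frac B\zeta\Bigr)'=\Bigl(1+H-\frac B\zeta\Bigr)\frac{\zeta'}{\zeta}
\ \ge\ \frac{\zeta'}{\zeta}.
\]
We integrate from $s$ to $t$, using $\zeta(s)=1$, $B(s)=pM(s,t)$ and $B(t)=0$. The
result is $-pM(s,t)\ge\log\zeta(t)$, which completes Eq.~\eqref{eq:pgf}.
Integrating Eq.~\eqref{eq:pgf} and the first two inequalities of
Lemma~\ref{lem:ell} against $\pi_t$ gives the envelope and Eq.~\eqref{eq:width}.

\paragraph{Exactness.}
Take a stationary renewal process whose intervals are gamma distributed with mean
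$1$ and integer shape $k$, and run it on the clock $M(0,t)$. The resulting neuron
has activity $A$. Its hazard is $A(t)h_k(M(\tl,t))$, where $h_k$ is the gamma
hazard and we set $A=1$ at negative times. Since $h_k$ is non-decreasing and at
most $k$, the population is age-ordered. For $k=1$ it is Poisson, so $z=\bar z$. As
$k\to\infty$ the renewal process converges in law to a uniformly shifted integer
lattice. Hence $\av{q^{n_j(s,t)}}\to\ell(M(s,t))$, and $z(t)\to z^*(t)$ by
dominated convergence. \qed

\section{Proofs of Theorem~\ref{thm:pure} and the Corollary}
\label{app:pure}

Let $Z(t)$ be the population average of $\int_0^tpz_js_j\,dt'$, and let
$\bar Z(t)=\int_0^tp\bar zA\,dt'$. Integrating Eq.~\eqref{eq:z} gives
\begin{equation}\label{eq:balance}
Z(t)=1-z(t)+\frac1\tau\int_0^t(1-z)\,dt' ,
\end{equation}
and likewise for the barred quantities. By Theorem~\ref{thm:env},
$\bar Z\le Z\le c(p)\bar Z$. For purely depressing synapses $Y=Z$ and
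$\bar Y=\bar Z$, which proves (a).

For purely facilitating synapses, put $M=M(0,t)$ and $v_0=1-U_0$. Then
$Y=M-v_0Z/U$ and $\bar Y=M-v_0\bar Z/U$, so $Y\le\bar Y$. The number $a=v_0Z/U$ is
at most $v_0M$, because $z_j\le1$. For $M>0$ it follows that
\[
\frac{Y}{\bar Y}\ge\frac{M-a}{M-a/c(U)}\ge\frac{U_0}{1-v_0/c(U)},
\]
since the middle expression decreases in $a$. From $1/c(U)\ge1-U/2$, the last
denominator is at most $U_0+U/2$. This proves (b).

Poisson neurons give $Y=\bar Y$ in both cases. For the other two constants, take
$A=1/w$ on $[0,w]$, $t=w$ and the gamma neurons of Appendix~\ref{app:env}. Let
$w\to0$ and $k\to\infty$. The count $n_j(0,w)$ has mean one and equals one with
probability tending to one, so $Y\to U_0$. The relaxation terms in
Eq.~\eqref{eq:mf} become negligible. With $c(0)=1$ and $m_1=1-v_0/c(U)$, we get
\begin{equation}\label{eq:volley}
\bar Y\to m_1\ \text{ without depression},\qquad
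\bar Y\to1-e^{-m_1}\ \text{ with depression}.
\end{equation}
These limits give the constants in (b) and, for $U=0$, in (a).

For the Corollary, this example provides two populations with the same activity and
with $Y=\bar Y$ and $Y=c'\bar Y$, where $c'$ is arbitrarily close to $c$. Any
single prediction has relative error at least $(c'-1)/(c'+1)$ for one of them. The
remaining claims follow from the sharp bounds $1\le Y/\bar Y\le c$. \qed

\section{Proof of Theorem~\ref{thm:full}}
\label{app:full}

In this appendix $(p,\tau)=(U,\tau_F)$ and $v_0=1-U_0$. For an interval $I=(s,t]$,
write $M_I=M(s,t)$ and $\Delta_If=f(t)-f(s)$. With sums and products over the spike
times $r\in I$ of neuron $j$, define
\[
\rho_I=\Bigl\langle1-\prod_r\bigl(1-u_j(r^-)\bigr)\Bigr\rangle,\qquad
\nu_I=\Bigl\langle\sum_ru_j(r^-)\Bigr\rangle,\qquad
m_I=\int_IuA,\qquad \bar m_I=\int_I\bar uA .
\]
Clearly $\rho_I\le\min(1,\nu_I)$. Theorem~\ref{thm:env} gives $u\ge\bar u$, and so
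$m_I\ge\bar m_I$. Averaging Eq.~\eqref{eq:micro} gives
\begin{equation}\label{eq:ubal}
\Delta_Iu=-\frac1{\tau_F}\int_I(u-U_0)+U(M_I-\nu_I).
\end{equation}
The same equation holds for $\bar u$, with $\bar m_I$ in place of $\nu_I$.

Fix $T>0$ and cut $(0,T]$ into intervals at the points of an independent Poisson
process of rate $1/\tau_D$. Replace the recovery term of $x_j$ by a reset to $1$ at
each cut. Given the spikes, the equation for $x_j$ is linear, so averaging over the
cuts restores the original $x_j$. Between two cuts the released amounts telescope.
The same applies to $\bar x$, and therefore
\[
Y(T)=\Bigl\langle\sum_I\rho_I\Bigr\rangle_{\rm cuts},\qquad
\bar Y(T)=\Bigl\langle\sum_I\bigl(1-e^{-\bar m_I}\bigr)\Bigr\rangle_{\rm cuts}.
\]
It suffices to compare the two sums for each fixed partition of $(0,T]$.

\subsection{Upper bound}

Put $\Theta=(u-\bar u)/U$ and $\eta=1/(2e)$. Since $v_0e^U\le(1-U)e^U\le1$,
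Theorem~\ref{thm:env} gives $0\le\Theta\le\eta$. By Eq.~\eqref{eq:ubal},
$\Delta_I\Theta\le\bar m_I-\nu_I$. Consequently
\[
\rho_I+\Delta_I\Theta\le\min(\bar m_I,1+\eta)
\le\frac{1+\eta}{1-e^{-1-\eta}}\bigl(1-e^{-\bar m_I}\bigr).
\]
The constant equals $1.706\ldots$, and the increments of $\Theta$ sum to
$\Theta(T)\ge0$. This proves the upper bound.

\subsection{Lower bound}

\paragraph{Step 1: the standard deviation of $u_j(t)$ is at most $u(t)/2$.}
Let $n$ be the spike count in a window, with mean $M$. Expanding the right
inequality of Eq.~\eqref{eq:pgf} to second order as $p\to0$ gives
$\operatorname{Var}n\le M$. The function
\[
g(n)=1-v_0q^n=U_0+\sum_{i<n}Uv_0q^i
\]
is a sum of $n+1$ non-negative, non-increasing terms. So $g$ is non-decreasing and
$g(n)/(1+n)$ is non-increasing. Put $X=g(n)/\av{g(n)}$ and $X'=(1+n)/(1+M)$. As $n$
grows, $X-X'$ changes sign at most once, from positive to negative, while $X+X'$
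increases. Since $\av{X-X'}=0$, this implies $\av{(X-X')(X+X')}\le0$. Hence
\[
\operatorname{Var}X\le\operatorname{Var}X'\le\frac{M}{(1+M)^2}\le\frac14 .
\]
The claim follows from $u_j(t)=\int g(n_j(s,t))\,\pi_t(ds)$ and Minkowski's
inequality.

\paragraph{Step 2: an upper bound on $\nu_I$.}
Mark a spike at time $r$ with probability $u_j(r^-)$, independently given the spike
train. Let $\sigma$ be the first marked spike after $s$. Then
$\Pr(\sigma\le t)=\rho_I$, and $\nu_I$ is the expected number of marks in $I$. Thus
\[
\nu_I=\rho_I+\Bigl\langle\ind_{\{\sigma\le t\}}
\int_{(\sigma,t]}u_j(r^-)s_j(r)\,dr\Bigr\rangle .
\]
For $r>\sigma$ we have, summing over spike times $r'$,
\[
u_j(r^-)=U_0+\bigl(u_j(\sigma)-U_0\bigr)e^{-(r-\sigma)/\tau_F}
+\sum_{\sigma<r'<r}U\bigl(1-u_j(r'^-)\bigr)e^{-(r-r')/\tau_F},
\]
where $u_j(\sigma)$ is the value after the jump. Each term is a non-negative,
non-increasing function of $r$ that starts at a spike and is known at the time of
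that spike. Such a function is a mixture of indicators of intervals beginning at
the spike. By the strong Markov property and Lemma~\ref{lem:fresh}, its expected
integral against $s_j$ is at most its expected integral against $A$. Adding the
terms, and then using Step~1 and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:nuup}
\nu_I\le\rho_I+\int_IA(r)\av{u_j(r)\ind_{\{\sigma\le t\}}}dr
\le\rho_I+m_I\Bigl(\rho_I+\tfrac12\sqrt{\rho_I(1-\rho_I)}\Bigr).
\end{equation}

\paragraph{Step 3: a lower bound on $\nu_I$.}
Define
\[
\Xi(t)=\int_0^te^{-(t-r)/\tau_F}A(r)\bigl(1-u(r)\bigr)dr
-\Bigl(\frac1U-\frac12\Bigr)\bigl(u(t)-U_0\bigr).
\]
Write $G(s,r)=\av{q^{n_j(s,r)}}$. The restriction of $\pi_t$ to $[0,r]$ is
$e^{-(t-r)/\tau_F}\pi_r$, so
\[
\Xi(t)=v_0\int\Bigl[\int_s^tA(r)G(s,r)\,dr
-\Bigl(\frac1U-\frac12\Bigr)\bigl(1-G(s,t)\bigr)\Bigr]\pi_t(ds).
\]
Let $M=M(s,t)$. By Eq.~\eqref{eq:pgf} and Lemma~\ref{lem:ell}, the inner integral
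is at least $\int_0^M\ell\ge(1/U-1/2)(1-G(s,t))$. By Eq.~\eqref{eq:pgf} it is also
at most $(1-e^{-UM})/U\le(1-G(s,t))/U$. Therefore $0\le\Xi\le1/2$. Using
Eq.~\eqref{eq:ubal} and $UM_I\le U_0M_I\le\nu_I$, we find
\begin{equation}\label{eq:nulow}
\Delta_I\Xi=-\frac1{\tau_F}\int_I\Xi+(M_I-m_I)-\Bigl(1-\frac U2\Bigr)(M_I-\nu_I)
\le\frac32\nu_I-m_I .
\end{equation}

\paragraph{Step 4: summation.}
We claim that
\begin{equation}\label{eq:cell}
1-e^{-m_I}+\Delta_I\Xi\le4\rho_I .
\end{equation}
The left side is at most $3/2$, so we may assume $\rho:=\rho_I<3/8$. Put
$\theta=\frac32\rho+\frac34\sqrt{\rho(1-\rho)}$. Then
\[
\theta^2=\tfrac9{16}\,\rho\bigl(1+3\rho+4\sqrt{\rho(1-\rho)}\bigr)
\le\tfrac9{16}\cdot\tfrac{33}{8}\,\rho\le\tfrac52\rho<1 .
\]
Equations~\eqref{eq:nuup} and \eqref{eq:nulow} give
$\Delta_I\Xi\le\frac32\rho-(1-\theta)m_I$. Moreover,
\[
\max_{m\ge0}\bigl[1-e^{-m}-(1-\theta)m\bigr]
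=\theta+(1-\theta)\log(1-\theta)\le\theta^2 .
\]
This proves Eq.~\eqref{eq:cell}. We sum it over the partition and use $\Xi(0)=0$,
$\Xi(T)\ge0$ and $m_I\ge\bar m_I$. The result is
$\sum_I(1-e^{-\bar m_I})\le4\sum_I\rho_I$, which is the lower bound.

Finally, for $U=U_0$ the volley of Eq.~\eqref{eq:volley} gives
$Y/\bar Y\to U/(1-e^{-m_1})$. This ratio tends to $2/3$ as $U\to0$ and equals
$e/(e-1)$ at $U=1$. \qed

\section{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

The formula for $z_j$ in Eq.~\eqref{eq:window} holds for every spike train.
Jensen's inequality over the neurons gives $z\ge z^*$, with equality for cyclic
firing. Furthermore,
\[
\bar z(t)=\int(1-p/N)^{NM(s,t)}\,\pi_t(ds)\le\int e^{-pM(s,t)}\,\pi_t(ds),
\]
so Lemma~\ref{lem:ell} gives Eq.~\eqref{eq:width}. This proves (a). The statement
about $Y$ follows from (a), (b) and Eq.~\eqref{eq:balance}. It remains to prove
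(b).

\subsection{Effect of one spike}

Given a pooled spike time and the history strictly before it, the sender $J$ equals
$j$ with probability $\alpha_j=\lambda_j/\sum_i\lambda_i$ \citep[Ch.~II]{Bre81}.
These probabilities are non-increasing from the front of the queue to the back.

Put $d_j=z_j-\bar z$. For a set $O$ of neurons define
\[
D[O]=\sum_jd_j-p\sum_{j\in O}d_j
=\sum_{j\notin O}z_j+q\sum_{j\in O}z_j-\bar z\,(N-p|O|).
\]
Between spikes, $d_j$ and $D[O]$ decay at the rate $1/\tau$. A spike multiplies
$z_J$ by $q$ and $\bar z$ by $1-p/N$. Marking values after the spike by $+$, we
obtain by substitution
\begin{equation}\label{eq:jump}
D^+[O\setminus\{J\}]=D[O]-p\,d_J\ind_{\{J\notin O\}}
-\frac{p^2\bar z}{N}\,\bigl|O\setminus\{J\}\bigr| .
\end{equation}
Let $D^{(l)}$ be the value of $D$ for the first $l$ neurons of the queue, and let
$D_i$ be its value for the neurons ahead of $i$. Then
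\[
D^{(0)}=N(z-\bar z),\qquad D^{(N)}=qD^{(0)},
\]
and $D^{(0)}=D_i$ for the neuron $i$ at the front. Let $D^*$ be the supremum of
$D_i(t)$ over all $i$ and $t\le t_K$. Then $0\le D^*\le N$. We must bound $D^*$.

If $J=i$, we apply Eq.~\eqref{eq:jump} with $O$ the set of all neurons and obtain
\begin{equation}\label{eq:reset}
D_i^+\le D^{(N)}\le qD^* .
\end{equation}
If $J\ne i$, we apply it to the neurons ahead of $i$ and obtain
$D_i^+\le D_i-p\,d_J\ind_{\{J\text{ behind }i\}}$. Write the last term as its
conditional mean plus a centered variable $\xi_i$. Suppose that $i$ is at position
$k+1$. Let $\alpha_{(l)}$ be the probability belonging to position $l$, with
$\alpha_{(N+1)}=0$. Summation by parts shows that the conditional mean is
\begin{equation}\label{eq:abel}
\sum_{l>k}\alpha_{(l)}\bigl(D^{(l)}-D^{(l-1)}\bigr)
=\sum_{l>k}\bigl(\alpha_{(l)}-\alpha_{(l+1)}\bigr)\bigl(D^{(l)}-D^{(k)}\bigr).
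\end{equation}
Here, and in the definition of $\xi_i$, we count $i$ itself among the neurons
``behind $i$''. This changes nothing when $J\ne i$. Explicitly, with $S_i$ the set
of neurons not ahead of $i$,
\[
\xi_i=-p\,d_J\ind_{\{J\in S_i\}}+p\sum_{j\in S_i}\alpha_jd_j .
\]
The weights on the right of Eq.~\eqref{eq:abel} are non-negative by age ordering,
and they sum to $\alpha_i$. Hence, for $J\ne i$,
\begin{equation}\label{eq:max}
D_i^+\le(1-\alpha_i)D_i+\alpha_i\max\Bigl(qD^*,\ \max_{j\in S_i}D_j\Bigr)+\xi_i .
\end{equation}

\subsection{Control of the noise}

A \emph{sojourn} of neuron $i$ begins at time $0$ or at one of its spikes, and ends
with its next spike. The pooled spikes strictly inside it are called
\emph{survived}. At most $N+K$ sojourns begin by time $t_K$.

We use two standard inequalities. A non-negative supermartingale that starts at $1$
ever reaches $e^L$ with probability at most $e^{-L}$. If each of $n$ martingale
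differences has conditional range at most $p$, then their partial sums ever exceed
$a$ in absolute value with probability at most $2e^{-2a^2/(np^2)}$. The latter is
the maximal Azuma--Hoeffding inequality \citep{McD98}. For a fixed sojourn of a
neuron $i$, they give three estimates.

\begin{enumerate}
\item[(i)] Let $\Lambda$ be the sum of $\alpha_i$ over the spikes survived so far.
The process $e^\Lambda$, set to zero when $i$ fires, is a supermartingale, because
$(1-\alpha_i)e^{\alpha_i}\le1$. So $\Lambda\le L$ throughout the sojourn, except
with probability $e^{-L}$.

\item[(ii)] At most $N-1$ survived spikes come from neurons that are ahead of $i$.
Let $b$ count the other survived spikes. A spike is of this second kind with
conditional probability at most $(N-1)\alpha_i$. Therefore $(1-1/N)^{-b}$, set to
zero when $i$ fires, is a supermartingale. So fewer than $N(1+L)$ spikes are
survived, except with probability $e^{-L}$.

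\item[(iii)] The variables $\xi_i$, taken up to and including the final spike of
the sojourn and set to zero afterwards, are martingale differences. Their
conditional range is at most $p$, because $0$ and all $d_j$ lie in
$[-\bar z,1-\bar z]$. Put $\gamma=p\sqrt{2NL(1+L)}$. The first
$\lfloor N(1+L)\rfloor$ partial sums are at most $\gamma/2$ in absolute value,
except with probability $2e^{-L}$.
\end{enumerate}

All three estimates hold for all these sojourns with probability at least
$1-4(N+K)e^{-L}=1-\delta$. We work on this event from now on. Let
\[
W_i(t)=\sum_ke^{-(t-t_k)/\tau}\xi_i(t_k),
\]
where the sum runs over the spikes survived so far in the current sojourn of $i$.
The weights increase with $k$ and lie in $[0,1]$. Summation by parts, together with
(ii) and (iii), therefore gives $|W_i(t)|\le\gamma$ for all $i$ and $t\le t_K$.

\subsection{Maximum principle}

Put $E_j=D_j-W_j$ and fix a sojourn of a neuron $i$. We claim that during this
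sojourn, up to time $t_K$,
\begin{equation}\label{eq:ind}
E_j\le C:=qD^*+2\gamma\Lambda\qquad\text{for all }j\in S_i .
\end{equation}
If the sojourn begins at time $0$, all $E_j$ vanish initially. Otherwise
$S_i=\{i\}$ and $W_i=0$ initially, and Eq.~\eqref{eq:reset} gives the claim.
Between spikes the $E_j$ decay towards zero, which preserves Eq.~\eqref{eq:ind}
because $C\ge0$.

Now consider a survived spike. Its sender moves to the back with $W_J^+=0$, so
$E_J^+\le qD^*$ by Eq.~\eqref{eq:reset}. Every other neuron $j$ of the new set
$S_i$ was in $S_i$ before the spike. Thus $S_j\subseteq S_i$ and
$\alpha_j\le\alpha_i$. By Eq.~\eqref{eq:max},
\[
E_j^+\le(1-\alpha_j)E_j+\alpha_j\,(C+\gamma-W_j)\le C+2\gamma\alpha_i .
\]
Since $\Lambda$ increases by $\alpha_i$, this proves Eq.~\eqref{eq:ind}.

Taking $j=i$ and using (i), we get $D_i(t)\le qD^*+(2L+1)\gamma$ for all $i$ and
$t\le t_K$. Taking the supremum yields $pD^*\le(2L+1)\gamma$. Finally,
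\[
z-\bar z\le\frac{D^*}{N}\le(2L+1)\sqrt{\frac{2L(1+L)}{N}}
\le\frac{3(1+L)^2}{\sqrt N},
\]
which proves (b). \qed

\begin{thebibliography}{99}

\bibitem[Barlow and Proschan(1975)]{BP75}
Barlow RE, Proschan F (1975) Statistical Theory of Reliability and Life Testing.
Holt, Rinehart and Winston

\bibitem[Barman et~al.(2021)]{BFF21}
Barman S, Fawzi O, Ferm\'e P (2021) Tight approximation guarantees for concave
coverage problems. In: Proceedings of STACS 2021

\bibitem[Bird and Richardson(2018)]{BR18}
Bird AD, Richardson MJE (2018) Transmission of temporally correlated spike trains
through synapses with short-term depression. PLoS Comput Biol 14:e1006232

\bibitem[Br\'emaud(1981)]{Bre81}
Br\'emaud P (1981) Point Processes and Queues: Martingale Dynamics. Springer

\bibitem[Cormier et~al.(2026)]{CLS26}
Cormier Q, L\"ocherbach E, Schmutz V (2026) On large networks of
integrate-and-fire neurons with short-term synaptic plasticity. arXiv:2607.16017

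\bibitem[Fonte and Schmutz(2022)]{FS22}
Fonte C, Schmutz V (2022) Long time behavior of an age- and leaky
memory-structured neuronal population equation. SIAM J Math Anal 54:4721--4756

\bibitem[Gast et~al.(2021)]{GKS21}
Gast R, Kn\"osche TR, Schmidt H (2021) Mean-field approximations of networks of
spiking neurons with short-term synaptic plasticity. Phys Rev E 104:044310

\bibitem[Hajek(1985)]{Haj85}
Hajek B (1985) Extremal splittings of point processes. Math Oper Res 10:543--556

\bibitem[Lindvall(1986)]{Lin86}
Lindvall T (1986) On coupling of renewal processes with use of failure rates.
Stoch Process Appl 22:1--15

\bibitem[McDiarmid(1998)]{McD98}
McDiarmid C (1998) Concentration. In: Probabilistic Methods for Algorithmic
Discrete Mathematics. Springer, pp 195--248

\bibitem[Mongillo et~al.(2012)]{MHV12}
Mongillo G, Hansel D, van Vreeswijk C (2012) Bistability and spatiotemporal
irregularity in neuronal networks with nonlinear synaptic transmission. Phys Rev
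Lett 108:158101

\bibitem[Pietras et~al.(2022)]{PSS22}
Pietras B, Schmutz V, Schwalger T (2022) Mesoscopic description of hippocampal
replay and metastability in spiking neural networks with short-term plasticity.
arXiv:2204.01675

\bibitem[Romani et~al.(2006)]{RAM06}
Romani S, Amit DJ, Mongillo G (2006) Mean-field analysis of selective persistent
activity in presence of short-term synaptic depression. J Comput Neurosci
20:201--217

\bibitem[Schmutz(2022)]{Sch22}
Schmutz V (2022) Mean-field limit of age and leaky memory dependent Hawkes
processes. Stoch Process Appl 149:39--59

\bibitem[Schmutz et~al.(2018)]{SGS18}
Schmutz V, Gerstner W, Schwalger T (2018) Mesoscopic population equations for
spiking neural networks with synaptic short-term plasticity. arXiv:1812.09414.
Revised version: J Math Neurosci 10:5 (2020)

\bibitem[Tsodyks et~al.(1998)]{TPM98}
Tsodyks M, Pawelzik K, Markram H (1998) Neural networks with dynamic synapses.
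Neural Comput 10:821--835

\end{thebibliography}
\end{document}
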